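\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem*{theorem*}{\bfseries Theorem}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}

\def\E{\mathbb{E}}
\def\D{\mathcal{D}}

\begin{document}

\title{Byzantine Fault-Tolerant Online Selection: Optimal Confidence, Sample Complexity and Expected Rank using Comparative Threshold Rotation (CTR)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how reliably a learner can select one good item from a stream that an adversary has poisoned. In the Byzantine secretary model, $n$ clean items arrive at random times, and up to $f$ faulty items arrive at times chosen by the adversary. Earlier algorithms for a single selection guarantee a success probability that tends to zero as the stream grows. We propose a comparison-based rule, named comparative threshold rotation (CTR), and prove lower bounds that match it. The smallest probability of doing worse than the $k$-th best clean item is $k^{-1}\exp(-\Theta(k^2/(k+f)))$, up to a constant factor. With no limit on $f$ it is $\Theta(1/k)$, and one algorithm attains this for all $k$ at once. It follows that selecting an item in the top $\epsilon$-quantile of an unknown distribution, with confidence $1-\delta$, takes $\Theta(\epsilon^{-1}[\log(1/\delta)+\sqrt{f\log(1+1/(f\delta^2))}])$ clean samples. We also show that the optimal expected rank, which is bounded in the absence of faults, is $\Theta(\log(2+\min\{n,f\}))$.
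\end{abstract}

\section{Introduction}
\label{sec:intro}

Online selection is a basic task in sequential learning. Scored items arrive one at a time, the scale of the scores is unknown, and the learner must accept one item on the spot, using what it has learned from the earlier ones. The task is well understood when the order is random. The best item can be selected with probability $1/e$~\cite{dynkin}. One of the best $k$ can be selected with a failure probability exponentially small in $k$~\cite{gusein,frank}. The expected rank of the selected item can be kept below $3.87$~\cite{chow}. All these rules learn their thresholds from past items, so inserted items can mislead them.

We ask what remains of the last two guarantees, high confidence and small expected rank, in the {\em Byzantine secretary model} of Bradac, Gupta, Singla and Zuzic~\cite{bradac}. Those authors leave open both the improvement of their bounds and the trade-off between performance and robustness; see also~\cite[Section 5.2.2]{survey}. We determine this trade-off for a single selection.

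{\bf Selection with Byzantine arrivals:}
An {\em instance} consists of $n$ {\em clean} items and at most $f$ {\em faulty} items, called green and red in~\cite{bradac}. The adversary fixes distinct scores for all the items, and arrival times in $[0,1]$ for the faulty ones. It also fixes the order of faulty items that share an arrival time. Each clean item then receives an independent uniform arrival time in $[0,1]$. The learner sees the items as they arrive, without being told which are faulty. It may select at most one item, and only at the moment that item arrives. The number $f$ may be far larger than $n$.

We write $x\succ y$, and call $x$ {\em better}, if $x$ has the higher score. The clean items are $g_1\succ\dots\succ g_n$. The {\em rank} of the outcome is
\begin{align}
R=1+\#\{j:\ g_j\succ\text{the selected item}\},
\end{align}
with $R=n+1$ if nothing is selected. For $k\le n$, the event $R\le k$ says that the selected item is at least as good as $g_k$. As in~\cite{bradac}, a faulty item with a high score is an acceptable choice.

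{\bf Sample complexity:}
In the statistical version of the problem, the clean scores are i.i.d.~from an unknown distribution $\D$ on $\mathbb{R}$, and ties are allowed. The adversary sees these scores before choosing the faulty items, and the clean arrival times are drawn last. A score $v$ is {\em $\epsilon$-good} if $\D((v,\infty))\le\epsilon$. Let $n^*(\epsilon,\delta,f)$ be the least $n$ for which some algorithm selects an $\epsilon$-good score with probability at least $1-\delta$, for every $\D$ and every adversary.

{\bf Fault-tolerance by threshold rotation:}
A threshold that is too high is never exceeded, and one that is too low admits a poor item. Our rule, {\em comparative threshold rotation} (CTR), lets past items take turns as the threshold. Better items have priority, but each item has a time quota. An item earns further time only when a later arrival beats it. This limits the time lost to high thresholds. The time spent on low thresholds is limited by the clean items: one that arrives during such time takes over, on average, a constant fraction of it.

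\subsection{Summary of our contributions}

\begin{itemize}
\setlength{\itemsep}{0.3em}
\item {\bf Optimal confidence:} We find the best failure probability for every target rank and every number of faults. The formal statements are Theorems~\ref{thm:any}, \ref{thm:few} and~\ref{thm:lower}.

\smallskip
\noindent\fbox{\begin{minipage}{0.43\textwidth}
\begin{theorem*}[Informal]
For $n\ge 2k$, the minimax value of $\Pr(R>k)$ is, up to a constant factor,
\[
\frac1k\exp\left(-\Theta\left(\frac{k^2}{k+f}\right)\right).
\]
\end{theorem*}
\end{minipage}}
\smallskip

Thus the failure probability stays exponentially small in $k$ for $f=O(k)$, and rises to order $1/k$ at $f=k^2$. More faults cause no further loss. The bound $48/(k+12)$ holds for all $k$ simultaneously, with no knowledge of $n$ or $f$.

\item {\bf Optimal sample complexity:} Theorem~\ref{thm:pac} determines $n^*(\epsilon,\delta,f)$ up to a constant factor. It grows from $\epsilon^{-1}\log(1/\delta)$ without faults to $1/(\epsilon\delta)$ when $f\ge1/\delta^2$.

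\item {\bf Optimal expected rank:} The minimax value of $\E R$ is $\Theta(\log(2+\min\{n,f\}))$. One algorithm attains it for all $n$ and $f$.
\end{itemize}

\subsection{Comparisons with Related Work}

\begin{itemize}
\setlength{\itemsep}{0.3em}
\item {\bf A single selection:} Bradac et al.~\cite{bradac} show that $g_1$ is an unattainable benchmark, and compete with $g_2$. For a stream of $\nu$ items in all, they prove that some algorithm has $\Pr(R\le2)=\Omega(1/\log^2\nu)$. Argue, Gupta, Molinaro and Singla~\cite{argue} give an explicit algorithm with $\Pr(R\le 2)=\Omega(1/\log\nu)$. They also obtain an $\Omega(1/\log^*\nu)$ fraction of the score of $g_2$ in expectation. Our analysis replaces both quantities by $1/144$ as a by-product. Our main concern is success probability close to one. We know of no earlier bound for that regime, or for the expected rank, in this model.

\item {\bf Many selections:} Near-optimal total value is attainable when the learner may accept many items~\cite{bradac,kesselheim,ghuge}. A large budget can absorb some poor choices. In our problem one poor choice is a failure.

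\item {\bf Techniques:} Our quotas are related to the cascading budgets of~\cite{bradac}, where unused budget moves down a fixed grid of value levels. CTR has no grid, and its quotas grow by the familiar doubling trick. Reducing many tentative selections to one by random sampling appears in~\cite{argue}. One of our lower bounds uses a planar Poisson process, a standard model for best-choice problems~\cite{gnedin}.
\end{itemize}

\section{Proposed Algorithm}
\label{sec:algo}

Algorithm~\ref{alg:ctr} has three parameters: a starting time $\tau\in\{0,1/2\}$, a non-increasing sequence of {\em bonuses} $b_1\ge b_2\ge\dots\ge0$ with sum $B$, and a number $\rho\in(0,1]$. Let $t_x$ denote the arrival time of item $x$. Items with $t_x<\tau$ form the {\em sample}.

Each item $x$ carries two numbers. If $x$ is the $r$-th best item of the sample, then $b(x)=b_r$ and $\ell(x)=0$. If $x$ is not in the sample, then $b(x)=0$ and
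\begin{align}
\ell(x)=t_x-\max\big(\{\tau\}\cup\{t_y:\ y\succ x,\ y\text{ precedes }x\}\big).
\end{align}
The interval from $\max\{t_x,\tau\}$ to $1$ is cut into the {\em terms} of $x$ by the later arrivals of better items. Each such arrival {\em closes} the current term of $x$ and opens a new one.

\begin{algorithm}[htb!]
Draw $\xi$ uniformly from $[0,\rho]$. Observe the sample without selecting. From time $\tau$ on, proceed as follows.

\medskip
$\diamond$ {\bf Step S1 (quotas):} When a term of $x$ opens, let $s(x)$ be the total time that $x$ has served so far. The quota for this term is
\begin{align}
\begin{cases}
b(x)+\ell(x)/2 & \text{in the first term},\\
b(x)+s(x) & \text{in every later term}.
\end{cases}
\label{eqn:quota}
\end{align}

$\diamond$ {\bf Step S2 (rotation):} At each moment, the best arrived item that has not used up its current quota {\em serves}. If there is no such item, none serves.

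\medskip
$\diamond$ {\bf Step S3 (selection):} When an item $y$ arrives, its {\em weight} $w(y)$ is the total time served in the terms that it closes. Select the first item at which the cumulative weight exceeds $\xi$.
\caption{Comparative Threshold Rotation}
\label{alg:ctr}
\end{algorithm}

The algorithm uses scores only through comparisons. Steps S1 and S2 do not depend on $\xi$. In the analysis we let them, and the weights, continue until time $1$.

{\bf Complexity:} Keep the arrived items in a sorted list. Between two arrivals the serving item only moves down the list. Hence each arrival costs $O(n+f)$ operations.

\subsection{Fault-Tolerance Property}
\label{sec:ft}

Probabilities are over the clean arrival times and the coins of the algorithm. Logarithms are natural. All proofs are in the Appendix. Our first result does not depend on the number of faults.

\begin{theorem}
\label{thm:any}
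Run Algorithm~\ref{alg:ctr} with $\tau=0$ and $B=0$ on any instance. If $\rho=1/4$, then for all $1\le k\le n$,
\begin{align}
\Pr(R>k)\le\frac{48}{k+12}. \label{eqn:any}
\end{align}
Moreover, for $n\ge2$ and every $\rho\in(0,1]$,
\begin{align}
\Pr(R\le2)\ge\frac{\rho^2}{144}. \label{eqn:two}
\end{align}
\end{theorem}

Bonuses improve the confidence when the faults are few.

\begin{theorem}
\label{thm:few}
Run Algorithm~\ref{alg:ctr} with $\tau=1/2$, $B\le1/8$ and $\rho=1/16$ on an instance with at most $f$ faulty items. For all $1\le k\le n$,
\begin{align}
\Pr(R>k)\le\frac{3000}{k}\exp\left(-\frac{k^2\,b_{k+f}}{800}\right). \label{eqn:few}
\end{align}
If $b_r=1/(8(k+f))$ for $r\le k+f$ and $b_r=0$ otherwise, then
\begin{align}
\Pr(R>k)\le\frac{3000}{k}\exp\left(-\frac{k^2}{6400\,(k+f)}\right). \label{eqn:tuned}
\end{align}
If $b_r=r^{-3/2}/24$, then $\E R=O(\log(2+\min\{n,f\}))$.
\end{theorem}

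\section{Optimality}
\label{sec:lower}

The next bounds hold for all randomized algorithms, including those that see numerical scores and know $n$, $f$ and $k$.

\begin{theorem}
\label{thm:lower}
Fix $n\ge1$, $f\ge0$ and an algorithm.
If $1\le k\le n/2$, then on some instance
\begin{align}
\Pr(R>k)\ge\frac{1}{e(k+1)}\exp\left(-\frac{3k^2}{k+f}\right). \label{eqn:lowtail}
\end{align}
Also, for an absolute constant $c>0$, on some instance
\begin{align}
\E R\ge c\,\log(2+\min\{n,f\}). \label{eqn:lowrank}
\end{align}
\end{theorem}

For~\eqref{eqn:lowtail}, the adversary imitates the clean items at several score levels, and lets the levels fall silent one after another. The learner cannot tell a level that has ended from a clean level that has paused. Summing~\eqref{eqn:lowtail} over $k$ does not prove~\eqref{eqn:lowrank}, because the hard instance depends on $k$. For~\eqref{eqn:lowrank} we lower a hidden ceiling on the scores at times separated by heavy-tailed gaps.

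The same arguments determine the sample complexity.

\begin{theorem}
\label{thm:pac}
For $0<\epsilon\le1/4$, $0<\delta\le10^{-3}$ and $f\ge0$,
\begin{align*}
n^*(\epsilon,\delta,f)=\Theta\left(\frac1\epsilon\left[\log\frac1\delta+\sqrt{f\log\Big(1+\frac{1}{f\delta^2}\Big)}\,\right]\right),
\end{align*}
with absolute constants. The square root is $0$ when $f=0$.
\end{theorem}

Up to $\log(1/\delta)$ faults therefore cost only a constant factor. For $\log(1/\delta)\le f\le1/\delta$, the sample complexity is of order $\epsilon^{-1}\sqrt{f\log(1/\delta)}$. For all $f\ge1/\delta^2$, it is of order $1/(\epsilon\delta)$.

\section{Summary}

We have determined the optimal confidence, sample complexity and expected rank of online selection with Byzantine arrivals. One comparison-based rule attains all three, with suitable parameters. Our bounds match up to absolute constants, including a constant in the exponent of the failure probability, and we have not found the sharp constants. The bound~\eqref{eqn:tuned} uses knowledge of $k+f$, whereas~\eqref{eqn:any} and the bound on the expected rank use none. As in~\cite{bradac,argue}, the adversary does not observe the clean arrival times.

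\begin{thebibliography}{10}

\bibitem{argue}
C.~J. Argue, A.~Gupta, M.~Molinaro, and S.~Singla.
Robust secretary and prophet algorithms for packing integer programs.
In {\em SODA}, 2022. arXiv:2112.12920.

\bibitem{bradac}
D.~Bradac, A.~Gupta, S.~Singla, and G.~Zuzic.
Robust algorithms for the secretary problem.
In {\em ITCS}, 2020. arXiv:1911.07352.

\bibitem{chow}
Y.~S. Chow, S.~Moriguti, H.~Robbins, and S.~M. Samuels.
Optimal selection based on relative rank (the ``secretary problem'').
{\em Israel Journal of Mathematics}, 2:81--90, 1964.

\bibitem{dynkin}
E.~B. Dynkin.
The optimum choice of the instant for stopping a Markov process.
{\em Soviet Mathematics Doklady}, 4:627--629, 1963.

\bibitem{frank}
A.~Q. Frank and S.~M. Samuels.
On an optimal stopping problem of Gusein-Zade.
{\em Stochastic Processes and their Applications}, 10:299--311, 1980.

\bibitem{ghuge}
R.~Ghuge, S.~Singla, and Y.~Wang.
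Single-sample and robust online resource allocation.
arXiv:2505.02963, 2025.

\bibitem{gnedin}
A.~V. Gnedin.
Best choice from the planar Poisson process.
{\em Stochastic Processes and their Applications}, 111:317--354, 2004.

\bibitem{survey}
A.~Gupta and S.~Singla.
Random-order models.
In T.~Roughgarden, editor, {\em Beyond the Worst-Case Analysis of Algorithms}. Cambridge University Press, 2020. arXiv:2002.12159.

\bibitem{gusein}
S.~M. Gusein-Zade.
The problem of choice and the optimal stopping rule for a sequence of independent trials.
{\em Theory of Probability and its Applications}, 11:472--476, 1966.

\bibitem{kesselheim}
T.~Kesselheim and M.~Molinaro.
Knapsack secretary with bursty adversary.
In {\em ICALP}, 2020.

\end{thebibliography}

\section{Appendix: Proofs of Theorems~\ref{thm:any} and~\ref{thm:few}}

Fix an instance. We write $t_j$ for the arrival time of $g_j$, and $|\cdot|$ for Lebesgue measure.

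\subsection{Useful Observations and Lemmas}

The numbers $b(x)$ and $\ell(x)$, and the terms of $x$, depend only on $x$ and the items better than $x$. In each term, $x$ serves during the earliest time left free by better items, until its quota or that free time runs out. Induction from the best item downward gives the following fact.

\smallskip
{\em The set of times at which $x$ serves is a finite union of intervals. It is determined by the arrivals of the items $y\succeq x$.}
\smallskip

Let $U_j$ be the measure of the times in $[\tau,1]$ at which no item $x\succeq g_j$ serves, and let $U_0=1-\tau$. Define $V_j$ in the same way for the items $x\succ g_{j+1}$. By the fact above, $U_j$ and $V_j$ are functions of $t_1,\dots,t_j$ alone, and
\begin{align}
U_{j+1}\le V_j\le U_j. \label{eqn:mono}
\end{align}
The difference $V_j-U_{j+1}$ is the total time served by $g_{j+1}$.

\begin{lemma}
\label{lem:account}
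Fix $T\in[\tau,1]$ and a set of items. Let $D$ be the total time that they serve in $[\tau,T]$. Let $C$ be the part of $D$ that lies in terms closed at or before time $T$. Then
\[
D\le 2C+B+(T-\tau)/2.
\]
\end{lemma}

\begin{proof}
After all arrivals up to time $T$, each arrived item has one open term. So $D-C$ is at most the sum of the quotas~\eqref{eqn:quota} of these terms over the given set. The numbers $s(x)$ sum to $C$, and the bonuses sum to at most $B$.

It remains to sum $\ell(x)/2$ over the items outside the sample that are still in their first term. None of them is followed by a better item. Listed in order of arrival, they therefore satisfy $x_1\succ x_2\succ\cdots$. Hence $\ell(x_1)\le t_{x_1}-\tau$ and $\ell(x_i)\le t_{x_i}-t_{x_{i-1}}$ for $i>1$. These bounds sum to at most $T-\tau$.
\end{proof}

\begin{lemma}
\label{lem:fail}
If $\rho\le(1-\tau)/4-B/2$, then
\[
\Pr(R>k)\le\E U_k/\rho\quad\text{for all }1\le k\le n.
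\]
\end{lemma}

\begin{proof}
Condition on all the arrival times. Let $W^+$ be the total weight of the items $y\succeq g_k$, and $W^-$ that of the other items.

Any term of an item $x\succeq g_k$ that gets closed is closed by an item better than $g_k$. Apply Lemma~\ref{lem:account} to the items $x\succeq g_k$, with $T=1$ and $D=1-\tau-U_k$. This gives
\[
W^+\ge\frac{1-\tau}{4}-\frac B2-\frac{U_k}{2}\ge\rho-\frac{U_k}2.
\]
The weight of an item worse than $g_k$ consists of time served by items worse than $g_k$. Each term is closed at most once, so $W^-\le U_k$.

Lay the weights end to end on $[0,\infty)$ in order of arrival. We have $R>k$ only if $\xi$ falls in the segment of an item worse than $g_k$, or beyond all the segments. Within $[0,\rho]$, such values have measure at most
\[
W^-+(\rho-W^+-W^-)_+=\max\{W^-,\,\rho-W^+\}\le U_k.
\]
Divide by $\rho$ and take expectations.
\end{proof}

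The next lemma is the main step. Its bound does not depend on the number of better items or on their positions.

\begin{lemma}
\label{lem:arrival}
Fix a clean item $g$, the arrivals of all the better items, and $T\in(\tau,1]$. Let $F\subseteq[\tau,T]$ be the set of times at which no better item serves. Let $S(t)$ be the time that $g$ serves in $[\tau,T]$ if it arrives at time $t$. Then, for all $\phi>0$,
\begin{align}
\big|\{t\in F:\ S(t)<\phi\}\big|\le6\phi. \label{eqn:key}
\end{align}
Consequently, if $u=|F|$ and $t$ is uniform on $[0,1]$, then
\begin{align}
\E S(t)\ge\frac{u^2}{12},\qquad \Pr\left(S(t)\ge\frac u{12}\right)\ge\frac u2. \label{eqn:gain}
\end{align}
\end{lemma}

\begin{proof}
The arrival times of the better items cut $[\tau,T]$ into open intervals $I_1,\dots,I_q$, in order of time. We ignore their finitely many endpoints. Let $u_i=|F\cap I_i|$.

Suppose that $g$ arrives at $t\in F\cap I_i$, and let $a(t)=|F\cap I_i\cap[0,t]|$. For $j\ge i$, let $s_j$ be the time served by $g$ up to the end of $I_j$. We have $b(g)=0$ and $\ell(g)\ge a(t)$. Hence~\eqref{eqn:quota} gives
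\begin{align}
s_i&\ge\min\{a(t)/2,\ u_i-a(t)\}, \label{eqn:first}\\
s_j&=\min\{2s_{j-1},\ s_{j-1}+u_j\},\qquad j>i. \label{eqn:later}
\end{align}
Define positive targets backward in time by $\beta_q=\phi$ and
\begin{align}
\beta_{j-1}=\max\{\beta_j/2,\ \beta_j-u_j\},\qquad j=q,\dots,1. \label{eqn:beta}
\end{align}
By~\eqref{eqn:later}, $s_{j-1}\ge\beta_{j-1}$ implies $s_j\ge\beta_j$. So $S(t)=s_q<\phi$ forces $s_i<\beta_i$. By~\eqref{eqn:first}, this requires
\[
a(t)<2\beta_i\quad\text{or}\quad a(t)>u_i-\beta_i.
\]
The map $t\mapsto a(t)$ carries Lebesgue measure on $F\cap I_i$ to Lebesgue measure on $[0,u_i]$. The points of $F\cap I_i$ with $S(t)<\phi$ therefore have measure at most
\[
\min\{u_i,3\beta_i\}\le6\min\{u_i,\beta_i/2\}=6(\beta_i-\beta_{i-1}).
\]
Summing over $i$ proves~\eqref{eqn:key}.

It follows that $\Pr(S(t)\ge\phi)\ge u-6\phi$. Integrating over $\phi\in(0,u/6)$ gives the first bound in~\eqref{eqn:gain}. Taking $\phi=u/12$ gives the second.
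\end{proof}

\begin{lemma}
\label{lem:free}
For $1\le j\le n$ and $z>0$,
\[
\E U_j\le\frac{12}{j+12},\qquad \Pr(U_j\ge z)\le2e^{-jz/44}.
\]
\end{lemma}

\begin{proof}
Let $\E_j$ denote expectation given $t_1,\dots,t_j$. These times fix the arrivals of all the items better than $g_{j+1}$, while $t_{j+1}$ remains uniform. We apply Lemma~\ref{lem:arrival} to $g_{j+1}$, with $T=1$ and $u=V_j$.

The function $u-u^2/12$ is increasing on $[0,1]$. By~\eqref{eqn:gain} and~\eqref{eqn:mono},
\[
\E_jU_{j+1}\le V_j-V_j^2/12\le U_j-U_j^2/12.
\]
Put $m_j=\E U_j$. Jensen's inequality gives
\[
m_{j+1}\le m_j-\frac{m_j^2}{12}\le\frac{12\,m_j}{12+m_j}.
\]
The last expression increases with $m_j$, and $m_0\le1$. The first claim follows by induction.

For the second claim we may assume $z\le1$. Let $\Phi(u)=(1-z/(2u))_+$, with $\Phi(0)=0$. This function is non-decreasing and at most $1$. For $u>z/2$,
\[
\Phi(u)-\Phi\Big(\frac{11u}{12}\Big)=\min\Big\{\Phi(u),\frac{z}{22u}\Big\}\ge\frac{z}{22u}\,\Phi(u).
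\]
By~\eqref{eqn:gain}, $U_{j+1}\le11V_j/12$ with conditional probability at least $V_j/2$. Together with~\eqref{eqn:mono}, this gives
\[
\E_j\Phi(U_{j+1})\le\Big(1-\frac z{44}\Big)\Phi(V_j)\le\Big(1-\frac z{44}\Big)\Phi(U_j).
\]
This also holds when $V_j\le z/2$, since the left side is then zero. Thus $\E\Phi(U_j)\le e^{-jz/44}$. Finally, $\Phi(u)\ge1/2$ for $u\ge z$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

For $\tau=B=0$ and $\rho=1/4$, Lemmas~\ref{lem:fail} and~\ref{lem:free} give $\Pr(R>k)\le4\,\E U_k\le48/(k+12)$. This is~\eqref{eqn:any}.

For~\eqref{eqn:two}, condition on $t_1=T\in(0,\rho]$. The weights assigned up to time $T$ sum to at most $T\le\rho$. So, given all the arrival times, each item $y$ that arrives by time $T$ is selected with probability exactly $w(y)/\rho$.

Let $u$ be the measure of the times in $[0,T]$ at which no item better than $g_2$ serves. It does not depend on $t_2$. By Lemma~\ref{lem:account}, these better items serve at least $(T/2-u)_+/2$ in terms closed by time $T$. By Lemma~\ref{lem:arrival}, $g_2$ serves at least $u^2/12$ in $[0,T]$ in expectation. All of that service lies in terms closed by time $T$, because $g_1$ arrives then.

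Both amounts count toward the weights of items better than $g_2$. Their sum satisfies
\[
\frac{(T/2-u)_+}{2}+\frac{u^2}{12}\ge\frac{T^2}{48},
\]
since on $[0,T]$ the left side is smallest at $u=T/2$. Hence
\[
\Pr(R\le2)\ge\frac1\rho\int_0^\rho\frac{T^2}{48}\,dT=\frac{\rho^2}{144}.
\]

\subsection{Proof of Theorem~\ref{thm:few}}

Let $b=b_{k+f}$. For $k=1$ the right side of~\eqref{eqn:few} exceeds $1$. So assume $k\ge2$, and put $h=\lceil k/2\rceil$.

Suppose that $g_j$ is in the sample, where $h<j\le k$. Its position within the sample is at most $k+f$, so each of its quotas is at least $b$. If it serves less than $b$ in total, it never uses up a quota, and then it serves whenever no better item does. In either case,
\[
U_j\le(V_{j-1}-b)_+\le(U_{j-1}-b)_+.
\]
Let $Z$ be the number of items among $g_{h+1},\dots,g_k$ that are in the sample. With~\eqref{eqn:mono}, we obtain $U_k\le(U_h-Zb)_+$.

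The variable $Z$ is binomial with parameters $k-h$ and $1/2$, and it is independent of $U_h$. Put $\theta=hb/44$. By Lemma~\ref{lem:free},
\[
\E[U_k\mid Z]\le\int_{Zb}^\infty2e^{-hz/44}\,dz=\frac{88}{h}\,e^{-\theta Z}.
\]
Since $hb\le B$, we have $\theta\le1$, and so $(1+e^{-\theta})/2\le e^{-\theta/4}$. Also $h(k-h)\ge2k^2/9$ for $k\ge2$. Therefore
\[
\E U_k\le\frac{88}{h}\,e^{-\theta(k-h)/4}\le\frac{176}{k}\exp\Big(-\frac{k^2b}{792}\Big).
\]
Lemma~\ref{lem:fail} applies with $\rho=1/16$, and $16\cdot176\le3000$. This proves~\eqref{eqn:few}, and~\eqref{eqn:tuned} follows by substitution.

Now take $b_r=r^{-3/2}/24$. These bonuses sum to less than $1/8$. In the identity $\E R=1+\sum_{k=1}^n\Pr(R>k)$, the summands with $k\le f$ total at most $\sum_{k\le\min\{n,f\}}3000/k$. For $k>f$ we have $k^2b_{k+f}\ge\sqrt k/72$, so the other summands total at most an absolute constant. This proves the bound on $\E R$.

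\section{Appendix: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:pac}}

We use random instances that are independent of the clean arrival times. By averaging, a lower bound for such a random instance holds for some fixed instance. A {\em filler} is a clean item whose score is below those of all non-filler items in the construction. The fillers are the same in all the streams that we compare.

\subsection{Proof of~\eqref{eqn:lowtail} in Theorem~\ref{thm:lower}}
\label{sub:blocks}

{\bf The case $f\ge k$.}
Let $N=1+\min\{k,\lfloor f/k\rfloor\}$. Split time into periods $P_i=[i/N,(i+1)/N)$ for $0\le i<N$. Take $N$ blocks of $k$ items, with every item of block $i$ better than every item of block $i+1$. To {\em truncate} block $i$, give its items independent uniform times in $[0,1]\setminus P_i$, and keep only those that arrive before $P_i$.

The {\em reference stream} consists of all $N$ blocks, truncated independently, and $n-k$ fillers. It is used only for comparison and need not be a valid instance; we extend the algorithm to all streams arbitrarily. Let $p_J$ be the probability that the algorithm selects during $P_J$ on this stream. Add the probability of no selection to $p_{N-1}$, so that $\sum_Jp_J=1$.

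In {\em instance $J$}, block $J$ and the fillers are clean. The other blocks are truncated and faulty. There are at most $(N-1)k\le f$ faulty items.

With probability $(1-1/N)^k$, no item of block $J$ arrives in $P_J$. Given this event, the stream up to the end of $P_J$ has the same law as the reference stream. Every item arriving in $P_J$ is then a filler or belongs to a block $i>J$, so selecting it gives $R>k$. Selecting nothing also gives $R>k$. Writing $\Pr_J$ for probability in instance $J$, we obtain
\begin{align}
\frac1N\sum_{J}{\Pr}_J(R>k)&\ge\frac1N\Big(1-\frac1N\Big)^k\sum_Jp_J \nonumber\\
&\ge\frac1N\exp\Big(-\frac{k}{N-1}\Big). \label{eqn:blocks}
\end{align}
Here $N\le k+1$. Since $f\ge k$, we have $\lfloor f/k\rfloor\ge(k+f)/(3k)$. Thus $k/(N-1)\le1+3k^2/(k+f)$, and~\eqref{eqn:lowtail} follows.

{\bf The case $f<k$.}
We use no faulty items. Take a high, a middle and a low block of $k$ items each, and $n-2k$ fillers. The first instance has the high and middle blocks, and the second has the middle and low blocks. Both have the fillers.

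In each instance, with probability $4^{-k}$, the whole middle block arrives before time $1/2$ and the whole other block arrives after it. Given this event, the two streams have the same law before time $1/2$. Selecting before $1/2$ gives $R>k$ in the first instance, and not doing so gives $R>k$ in the second. So one instance has $\Pr(R>k)\ge4^{-k}/2$. This implies~\eqref{eqn:lowtail}, because $3k^2/(k+f)\ge3k/2\ge k\log4$.

\subsection{Proof of~\eqref{eqn:lowrank} in Theorem~\ref{thm:lower}}

Since $R\ge1$, we may assume that $\min\{n,f\}$ is large. Put
\begin{align*}
m&=\big\lfloor(\min\{n,f\}/4)^{1/8}\big\rfloor, & M&=m^2,\\
W&=m^6, & Y&=(M+1)W.
\end{align*}
Then $M\le n$ and $2Y\le f$. Below, $o(1)$ refers to $m\to\infty$, uniformly over algorithms.

{\bf The reference stream.}
Split $[0,1]$ into $M$ equal {\em slots}. Group them into consecutive {\em episodes} of $L_1,L_2,\dots$ slots, cutting off the last episode at time $1$. The lengths $L_i$ are i.i.d.~on $\{1,\dots,m\}$, with
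\[
\Pr(L_i\ge a)=1/a,\qquad 1\le a\le m.
\]
Their mean is $\mu=\sum_{a\le m}1/a\ge\log m$. Let $Q\le M$ be the number of episodes. Wald's identity gives $\mu\,\E Q\le M+m\le2M$. By Markov's inequality,
\begin{align}
\Pr(Q\le4M/\mu)\ge1/2. \label{eqn:episodes}
\end{align}

Let $H_i$ be uniform on $[(i-1)W,\,iW]$ for $1\le i\le M$. Let $\Pi$ be a Poisson process of unit intensity on $[0,1]\times[0,\infty)$. All these objects are independent. A point $(t,d)$ of $\Pi$ is an item with arrival time $t$ and score $-d$. We call $d$ its {\em depth}. During episode $i$, the reference stream shows the points with depth in $[H_i,Y]$. It also contains $n-M$ fillers. We write $\Pr_0$ for probability on this stream.

{\bf The instances.}
For $1\le J\le M$, {\em stream $J$} is defined in the same way, except that episode $J$ lasts until time $1$ if it starts. We write $\Pr_J$ and $\E_J$ for this stream. Since $H_1\le\dots\le H_J$, it shows every point with depth in $[H_J,Y]$, whatever its time. Declare clean the fillers and the $M$ points of smallest depth in this range. The other points shown are faulty.

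Let $\mathcal G$ be the event that $\Pi$ has at least $M$ points with depth in $[MW,Y]$, and at most $2Y$ points with depth at most $Y$. Poisson tail bounds give $\Pr(\mathcal G^c)\le e^{-W/8}+e^{-Y/3}$. On $\mathcal G$, there are $n$ clean items and at most $f$ faulty items. The event $\mathcal G$ and the choice of clean points depend only on $H_J$ and the depths. Hence, given the $L_i$, the $H_i$, all the depths and the times of the other points, the clean times are i.i.d.~uniform. So on $\mathcal G$, stream $J$ is a valid random instance.

Let $d^*$ be the depth of the selected item. Set $d^*=\infty$ if a filler or nothing is selected. The algorithm {\em stops} in the slot where it selects, or in the last slot if it never selects. In stream $J$, define
\[
R'=\min\big\{M,\ \#\{(t,d)\in\Pi:\ H_J\le d<d^*\}\big\}.
\]
On $\mathcal G$ we have $R\ge R'$. Also $M\Pr(\mathcal G^c)=o(1)$. It thus suffices to find $J$ with $\E_JR'=\Omega(\log m)$.

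{\bf Prolonging an episode.}
For $1\le a\le m$, let $A_{J,a}$ be the event that episode $J$ has an $a$-th slot and the algorithm stops in it. Stream $J$ does not depend on $L_J$. If $L_J\ge a$, it agrees with the reference stream up to the end of that slot. Therefore
\begin{align}
{\Pr}_J(A_{J,a})=a\,{\Pr}_0(A_{J,a}). \label{eqn:prolong}
\end{align}

{\bf Shifting the ceiling.}
Let $\lambda_a=M/a\in[m,M]$. We claim that
\begin{align}
{\Pr}_J\big(A_{J,a},\ d^*\ge H_J+\lambda_a\big)\ge\frac1e\,{\Pr}_J(A_{J,a})-\frac MW. \label{eqn:shift}
\end{align}
Condition on $L_i$ and $H_i$ for $i<J$. We may assume that the slot in question exists. Let $p(h)$ be the probability of $A_{J,a}$ in stream $J$ given also $H_J=h$.

Take $h\in[(J-1)W,\,JW-\lambda_a]$. The first $a$ slots of episode $J$ and the depths $[h,h+\lambda_a)$ form a rectangle of area $1$. It contains no point of $\Pi$ with probability $1/e$. Given $H_J=h$ and that the rectangle is empty, the stream up to the end of the $a$-th slot has the same law as it has given $H_J=h+\lambda_a$. Moreover, stopping in that slot then implies $d^*\ge h+\lambda_a$. So the conditional probability of the event in~\eqref{eqn:shift} is at least
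\begin{multline*}
\frac{1}{eW}\int_{(J-1)W}^{JW-\lambda_a}p(h+\lambda_a)\,dh\\
\ge\frac{1}{eW}\int_{(J-1)W}^{JW}p(h)\,dh-\frac{\lambda_a}{W}.
\end{multline*}
Averaging over the conditioning proves~\eqref{eqn:shift}.

{\bf Conclusion.}
The number of points with depth in $[H_J,H_J+\lambda_a)$ is Poisson with mean $\lambda_a$. It is less than $\lambda_a/2$ with probability at most $e^{-m/8}$. Otherwise, $d^*\ge H_J+\lambda_a$ implies $R'\ge\lambda_a/2$. The events $A_{J,a}$ are disjoint, so~\eqref{eqn:prolong} and~\eqref{eqn:shift} give
\begin{align*}
\E_JR'&\ge\sum_{a=1}^m\frac{M}{2a}\left(\frac ae\,{\Pr}_0(A_{J,a})-\frac MW-e^{-m/8}\right)\\
&\ge\frac{M}{2e}\,{\Pr}_0(\text{stop in episode }J)-o(1).
\end{align*}
The last step uses $mM(M/W+e^{-m/8})=o(1)$.

On the reference stream the algorithm always stops in one of the $Q$ episodes. By~\eqref{eqn:episodes}, some $J\le4M/\mu$ has ${\Pr}_0(\text{stop in episode }J)\ge\mu/(8M)$. For this $J$,
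\[
\E_JR'\ge\frac{\log m}{16e}-o(1).
\]
This proves~\eqref{eqn:lowrank}.

\subsection{Proof of Theorem~\ref{thm:pac}}

Let $K$ denote the expression in square brackets in the theorem. For $f\ge1$ and an integer $k$ chosen below, write $x=k/\sqrt f$ and $y=1/(\delta\sqrt f)$. Note that $1/k=\delta y/x$.

{\bf Upper bound.}
Let $n\ge2AK/\epsilon$, where $A$ is a large absolute constant, and let $k=\lceil\epsilon n/2\rceil\ge AK$. Break ties by giving each item an independent uniform label. Given the scores and labels, we have an instance as in Section~\ref{sec:intro}. Run the algorithm of~\eqref{eqn:tuned}.

A draw from $\D$ is $\epsilon$-good with probability at least $\epsilon$. By the Chernoff bound, the score of $g_k$ is $\epsilon$-good except with probability $e^{-\epsilon n/8}\le\delta/2$. It remains to show that the right side of~\eqref{eqn:tuned} is at most $\delta/2$.

If $f\le k$, it is at most $3000\,e^{-k/12800}$. This suffices because $k\ge A\log(1/\delta)$. If $f>k$, we use $x^2\ge A^2\log(1+y^2)$, which gives
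\[
y^2\le e^{x^2/A^2}-1\le(x/A)^2e^{x^2/A^2}.
\]
For $A\ge6000$, the right side of~\eqref{eqn:tuned} is then at most
\[
3000\,\delta\,\frac yx\,e^{-x^2/12800}\le\frac{3000\,\delta}{A}\le\frac\delta2.
\]

{\bf Lower bound.}
Suppose that $n$ clean samples suffice, and let $k=\lceil4\epsilon n\rceil$. We first show that
\begin{align}
\delta\ge\frac{1}{11k}\exp\Big(-\frac{3k^2}{k+f}\Big). \label{eqn:paclow}
\end{align}

If $f<k$, let $\D$ put mass $2\epsilon$ at $1$ and the rest at $0$, and use no faulty items. The score $0$ is not $\epsilon$-good. All the scores equal $0$ with probability $(1-2\epsilon)^n\ge e^{-k}$, which gives~\eqref{eqn:paclow}.

If $f\ge k$, take $N$ as in Section~\ref{sub:blocks}. For $0\le J<N$, let $\D_J$ put mass $2\epsilon$ at $N-J$ and the rest at $0$. Under $\D_J$, no score below $N-J$ is $\epsilon$-good. The number $\kappa$ of non-zero clean scores has the same law for all $J$, and $\Pr(\kappa\le k)\ge1/2$ by Markov's inequality.

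When $\kappa\le k$, the adversary adds a truncated block of $\kappa$ items with score $N-i$ for each $i\ne J$. Otherwise it adds nothing. Given $\kappa\le k$, this is the construction of Section~\ref{sub:blocks} with blocks of size $\kappa$ and the zeros as fillers. That argument does not need distinct scores within a block. Since $(1-1/N)^\kappa\ge(1-1/N)^k$, the failure probability averaged over $J$ is at least half the bound in~\eqref{eqn:blocks}. It is thus at least half the bound in~\eqref{eqn:lowtail}. As $2e(k+1)\le11k$, we obtain~\eqref{eqn:paclow}.

From~\eqref{eqn:paclow}, $1/\delta\le11ke^{3k}\le11e^{4k}$. Since $\delta\le10^{-3}$, this gives $k\ge2$ and $k\ge\frac18\log(1/\delta)$. For $f\ge1$, inequality~\eqref{eqn:paclow} also gives $y\le11xe^{3x^2}$. Hence
\[
1+y^2\le(1+121x^2)\,e^{6x^2}\le e^{127x^2},
\]
that is, $k^2\ge f\log(1+y^2)/127$. Together these show that $k=\Omega(K)$. Finally, $4\epsilon n>k-1\ge k/2$, so $n=\Omega(K/\epsilon)$.

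\end{document}
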